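# Practically Perfect, One Table at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Meek and Chickering that a discrete Bayesian network with randomly sampled $b$-bit parameters is perfect, except with probability exponentially small in $b$. The original proof rests on an earlier construction of a dependent distribution for each d-connection. Our proof needs no such construction. It is a single induction in which each step examines one quadratic polynomial in one conditional probability table. For a network with $m$ variables of at most $r_{max}$ states, it also improves the bound by a factor of order $m\,r_{max}$.

## 1 INTRODUCTION

Suppose that each parameter of a Bayesian network is drawn at random and stored in $b$ bits. What is the chance that the resulting distribution has an independence that the graph does not show? For real-valued parameters drawn from a density, the chance is zero (Meek, 1995; Spirtes, Glymour & Scheines, 2000). For $b$-bit parameters, Meek and Chickering (2003) bound it by an explicit constant times $2^{-b}$.

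Their proof attaches a polynomial to each d-connection, multiplies these polynomials, and applies a form of the Schwartz-Zippel theorem to the product. The hard step, that no factor is identically zero, is quoted from Meek (1995). That step follows Geiger and Pearl (1988) and Geiger, Verma and Pearl (1990). One prunes the graph to a singly connected subgraph that keeps the d-connection, defines a distribution on the subgraph, and verifies that dependence is carried along its whole length. The verification is delicate. Boeken, Forré and Mooij (2024) report that the 1995 argument assumes a weak transitivity property that binary distributions need not have, and that Meek gave a correct proof in 1998. Their own proof that perfect distributions are typical quotes the corrected construction.

In this paper, we prove the bound without that step. Given a d-connection, we vary only the table of the last vertex that it mentions. This gives a polynomial of degree at most two, and a single substitution shows that the polynomial is non-zero as long as the earlier d-connections are dependences in the sampled distribution. The subgraph, the distribution built on it, the product polynomial and the general Schwartz-Zippel theorem are all dispensed with. The only result about Bayesian networks that we quote is the soundness of d-separation, which the original proof quotes as well.

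## 2 BAYESIAN NETWORKS AND PERFECTNESS

Let $\mathcal{G}$ be a directed acyclic graph with vertices $1,\ldots,m$, numbered so that parents precede children. Vertex $v$ carries a variable $X_v$ with states $1,\ldots,r_v$, where $2\le r_v\le r_{max}$. (Constant variables are excluded as usual, since they cannot depend on their neighbors.)

We use the $\beta$-parameterization of Meek and Chickering. For each configuration $\pi$ of the parents $\mathbf{Pa}_v$ and each $k<r_v$ there is a parameter $\beta_{v\pi k}\in[0,1]$, and $\beta_{v\pi r_v}=1$. The joint distribution $P$ is the product of the conditional distributions

$$P(X_v=k\mid \mathbf{Pa}_v=\pi)=\beta_{v\pi k}\prod_{l<k}(1-\beta_{v\pi l}).$$

Only the first state of each variable will matter. Let $Y_v$ be the indicator of $X_v=1$, and let $Y_C=\prod_{c\in C}Y_c$, with $Y_\emptyset=1$. Let $T_v$ be the function of $\mathbf{Pa}_v$ given by $T_v(\pi)=\beta_{v\pi 1}$, and write $E$ for expectation under $P$. By the product form, the distribution of $X_1,\ldots,X_{v-1}$ involves only the parameters of those vertices, and

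$$E[F\,Y_v]=E[F\,T_v]\quad\text{for every function } F \text{ of } X_1,\ldots,X_{v-1}. \tag{1}$$

### 2.1 D-SEPARATION

A *walk* is a sequence of one or more vertices in which consecutive vertices are adjacent. A *path* is a walk without repeated vertices. An interior position of a walk is a *collider* if both of its edges on the walk point into it. A walk is *active given $C$* if every collider is an ancestor of a vertex in $C$ and every other position, including the ends, lies outside $C$. Each vertex counts as its own ancestor.

For disjoint sets $A,B,C$, we say that $A$ and $B$ are *d-connected* given $C$ if a path that is active given $C$ joins them, and *d-separated* otherwise. The distribution $P$ is *perfect* if the independence $X_A\perp\!\!\!\perp X_B\mid X_C$ holds exactly when $A$ and $B$ are d-separated given $C$. One direction holds for all parameter values.

**Theorem 1 (Soundness; Pearl, 1988)** *If $P$ factors according to $\mathcal{G}$ and $A$ and $B$ are d-separated given $C$, then $X_A\perp\!\!\!\perp X_B\mid X_C$ in $P$.*

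## 3 SAMPLING SCHEMES

A $b$-bit parameter, $b>1$, takes values in the grid $\{l/(2^b-1): 0\le l<2^b\}$. In a *$b$-bit $u$-bounded independent sampling scheme*, the parameters $\beta_{v\pi k}$ with $k<r_v$ are drawn independently from the grid, and none takes any one value with probability above $u/2^b$.

The main example is the *derived uniform Dirichlet scheme*. It gives $\beta_{v\pi k}$ the grid value $x$ with probability proportional to the $\mathrm{Beta}(1,r_v-k)$ density, that is, to $(1-x)^{r_v-k-1}$. The next proposition is needed only to specialize the main theorem to this example.

**Proposition 1** *The derived uniform Dirichlet scheme is $(r_{max}-1)$-bounded.*

**Proof:** Put $N=2^b$ and $d=r_v-k-1\le r_{max}-2$. Each weight $(1-x)^d$ is at most 1, so it suffices to show that the sum $S$ of the weights is at least $N/(d+1)$. For $d=0$ we have $S=N$. For $d\ge1$, the trapezoid rule bounds the integral of a convex function from above, so $S-\frac12\ge (N-1)/(d+1)$. The claim follows because $\frac12\ge 1/(d+1)$. □

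## 4 THE PROBABILITY OF A PERFECT DISTRIBUTION

This section states the results, and Section 6 proves them.

**Theorem 2** *Under a $b$-bit $u$-bounded independent sampling scheme for a network with $m$ variables, the probability that $P$ is not perfect is at most*

$$\frac{u\,m(m+3)\,2^{m-2}}{2^b}.$$

*In particular, it is less than $u\,r_{max}\,m^3\,2^{m-1}/2^b$.*

The second bound is the main theorem of Meek and Chickering (their Theorem 2). The first yields a sufficient number of bits for Dirichlet sampling.

**Theorem 3** *Under the derived uniform Dirichlet scheme with*

$$b>m-1+\log_2\big(m(m+3)(r_{max}-1)\big),$$

*the distribution $P$ is perfect with probability greater than $\frac12$.*

Their Theorem 3 reaches this conclusion for $b>m+3\log_2m+\log_2r_{max}+r_{max}-1$. It follows from ours because $m(m+3)\le 2^{r_{max}}m^3$.

## 5 DISCUSSION

The proof uses only that the parameters are independent and that no single value is likely. For parameters drawn uniformly from $[0,1]$, it gives failure probability zero. It therefore also proves the measure-zero theorem of Meek (1995), and with it the completeness of d-separation on every fixed discrete state space. Completeness is thus a consequence of the argument, where previously it was an input.

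Several ingredients come from earlier work. The quantity $D$ below is the base polynomial of Meek and Chickering. The reduction to pairs of variables and the use of root counting also appear in their proof. Proposition 2 is the quadratic case of their version of the Schwartz-Zippel theorem (Zippel, 1979; Schwartz, 1980). Rerouting an active walk at a collider is a standard device, used for instance by Geiger and Pearl (1988). Equation 3 is a relative of the classical recursion for partial covariances, and it does the job that weak transitivity does in Meek (1995). What we have not seen elsewhere is the induction on the sampled distribution itself, one table at a time.

The rate $2^{-b}$ cannot be improved. For two binary variables joined by an edge, with parameters uniform on the grid, the two parameters of the child coincide with probability $2^{-b}$. We make no claim that the dependence on $m$ is tight.

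## 6 APPENDIX: PROOFS

The plan is as follows. For each d-connection we define a number whose non-vanishing certifies dependence. It is the value of a quadratic polynomial at one sampled table. A random table is rarely a root of a non-zero quadratic, and we show by induction that if this never happens, then none of the numbers vanishes.

### 6.1 QUADRATIC POLYNOMIALS

**Proposition 2** *Let $Q$ be a non-zero real polynomial of degree at most two. If its variables are drawn independently, and none takes any one value with probability above $\epsilon$, then $Q$ vanishes with probability at most $2\epsilon$.*

**Proof:** A non-zero constant never vanishes. A polynomial of degree one vanishes with probability at most $\epsilon$, as we see by fixing all but one of the variables that occur in it. In degree two, choose a variable $z$ that occurs and write $Q=az^2+Lz+R$, where $a$ is a constant, $L$ and $R$ are free of $z$, and $L$ has degree at most one. If $a\ne0$, each setting of the other variables leaves at most two roots $z$. If $a=0$, then $L$ is a non-zero polynomial. It vanishes with probability at most $\epsilon$, and when it does not vanish there is just one root $z$. □

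### 6.2 MAIN RESULTS

A *triple* $(i,j,C)$ consists of a set $C$ of vertices and an unordered pair of vertices $i,j\notin C$. We allow $i=j$. The triple is *active* if some walk from $i$ to $j$ is active given $C$, so every triple $(i,i,C)$ is active. Define

$$D(i,j,C)=E[Y_C]\,E[Y_CY_iY_j]-E[Y_CY_i]\,E[Y_CY_j]. \tag{2}$$

If $X_i\perp\!\!\!\perp X_j\mid X_C$, then $D(i,j,C)=0$.

The *top* of the triple is the largest vertex $s$ in $\{i,j\}\cup C$. For any real function $T$ of $\mathbf{Pa}_s$, not necessarily with values in $[0,1]$, let $Q(T)$ be the result of replacing $Y_s$ by $T$ in Equation 2, after simplifying $Y_s^2$ to $Y_s$. Then $Q$ is a polynomial of degree at most two in the values $T(\pi)$. Its coefficients depend only on the parameters of the vertices before $s$. By Equation 1,

$$D(i,j,C)=Q(T_s).$$

Call the triple *unlucky* if $Q$ is not the zero polynomial and yet $Q(T_s)=0$.

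**Proposition 3** *Fix parameter values for which no triple is unlucky. Then $D(i,j,C)\neq0$ for every active triple.*

**Proof:** We use induction on the top $s$ and, for a given top, on $|C|$. Take $i\le j$ and a walk from $i$ to $j$ that is active given $C$. Since the triple is not unlucky, it suffices to find one $T$ with $Q(T)\ne0$.

*Case 1: $i=j=s$.* Here $Q(T)=E[Y_C]\,E[Y_CT]-E[Y_CT]^2$, so

$$Q(1/2)=E[Y_C]^2/4.$$

If $C$ is empty, then $E[Y_C]=1$. Otherwise pick $c\in C$. Then $E[Y_C]$ is a factor of $D(c,c,C\setminus\{c\})$, which is non-zero by induction.

*Case 2: $i<j=s$.* The last edge of the walk has the form $p\to s$. If it did not, then following the walk from $s$ for as long as the arrows point away from $s$ would bring us to a collider or to $i$. This would make $s$ a proper ancestor of a vertex in $C\cup\{i\}$, which is impossible for the top. Deleting the last edge shows that $(i,p,C)$ is active. Since $p$ is a parent of $s$, we may take $T=Y_p$, and by induction

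$$Q(Y_p)=D(i,p,C)\ne0.$$

*Case 3: $s\in C$.* Put $C'=C\setminus\{s\}$ and $W=Y_{C'}$, so that

$$Q(T)=E[WT]\,E[WTY_iY_j]-E[WTY_i]\,E[WTY_j].$$

If the walk is active given $C'$, then $Q(1)=D(i,j,C')\ne0$ by induction.

Otherwise some collider is not an ancestor of any vertex in $C'$. From any such collider there is a directed path to $s$, possibly of length zero, and this path avoids $C'$. Follow the walk from $i$ to the first such collider, and continue along its directed path. This shows that $(i,s,C')$ is active. By symmetry, so is $(j,s,C')$.

Now center the sampled table by taking $T=E[W]\,T_s-E[WT_s]$. Then $E[WT]=0$, and Equation 1 gives $E[WTY_i]=D(i,s,C')$ and $E[WTY_j]=D(j,s,C')$. Hence, by induction,

$$Q(T)=-D(i,s,C')\,D(j,s,C')\ne0. \tag{3}$$

This completes the last case. □

**Proof of Theorem 2:** Suppose that no triple is unlucky. If $A$ and $B$ are d-connected given $C$, then $(i,j,C)$ is active for some $i\in A$ and $j\in B$. By Proposition 3, $X_i$ and $X_j$ are dependent given $X_C$, and hence so are $X_A$ and $X_B$. Together with Theorem 1, this shows that $P$ is perfect.

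Now take any triple, with top $s$, and condition on the parameters of the vertices before $s$. This fixes $Q$ and leaves the distribution of the independent entries of $T_s$ unchanged. By Proposition 2, the triple is unlucky with probability at most $2u/2^b$. The number of triples is

$$\binom m2 2^{m-2}+m\,2^{m-1}=m(m+3)\,2^{m-3},$$

so a union bound gives the first claim.

The second claim follows for $m\ge2$ because $m+3<4m^2\le 2r_{max}m^2$. For $m=1$, every distribution is perfect. □

**Proof of Theorem 3:** By Proposition 1, Theorem 2 applies with $u=r_{max}-1$. For the stated values of $b$, its first bound is less than $\frac12$. □

## References

Boeken, P., Forré, P., & Mooij, J. M. (2024). Are Bayesian networks typically faithful? arXiv:2410.16004. Version of September 2026, Lemma 2 and footnote 5.

Geiger, D., & Pearl, J. (1988). On the logic of causal models. *Proceedings of the Fourth Workshop on Uncertainty in Artificial Intelligence*. arXiv:1304.2355.

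Geiger, D., Verma, T., & Pearl, J. (1990). Identifying independence in Bayesian networks. *Networks*, 20, 507–534.

Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. *Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence*, 411–418. arXiv:1302.4973.

Meek, C., & Chickering, D. M. (2003). Practically perfect. *Proceedings of the Nineteenth Conference on Uncertainty in Artificial Intelligence*. arXiv:1212.2503.

Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

Schwartz, J. T. (1980). Fast probabilistic algorithms for verification of polynomial identities. *Journal of the ACM*, 27, 701–717.

Spirtes, P., Glymour, C., & Scheines, R. (2000). *Causation, Prediction, and Search* (2nd ed.). MIT Press.

Zippel, R. (1979). Probabilistic algorithms for sparse polynomials. *Proceedings of EUROSAM 1979*, 216–226.
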